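# Fat tails that obey the 20-60-20 Rule: a Stefan problem and a discrete set of tail indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine which random variables can be adjoined to a normal vector, as an independent coordinate, without breaking the 20-60-20 Rule in any direction. We show that they are the symmetric variables whose upper quantile, under added normal noise, moves like the melting front in the classical Stefan problem. Next, we prove that non-normal solutions exist and that their tails are quantised. Every solution with an infinite moment has a Pareto tail whose index is a zero of an explicit Kummer function ($16.26,\ 57.40,\ 125.95,\dots$), and every zero, with at most one exception, occurs. Finally, we show that two independent non-normal coordinates can never be adjoined together. The exceptional laws are exactly the symmetric alternatives that the normality test of Jelito and Pitera misses at every noise level.

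## 1. Introduction

Jaworski and Pitera (2016) proved that if a normal vector is split by any linear benchmark in a ratio close to 20/60/20, then the three conditional covariance matrices coincide. Jelito and Pitera (2021) turned the univariate case into a normality test aimed at fat tails, and Woźny et al. (2024) gave a bivariate version. A single balanced split says little about a distribution, but the normal law has a much stronger property: it stays balanced however much normal noise is added.

In this paper we ask which other laws do so. More precisely, we adjoin one independent asset to a normal market and suppose that the Rule still holds for every portfolio. Must the new asset be normal?

The answer is no. The condition is a free boundary problem for the heat equation, and the equation that defines the 20/60/20 ratio is Neumann's equation for its similarity solution. Other solutions approach the similarity solution at a discrete set of rates. We show that these rates are the only possible tail indices, and we construct laws that attain them. We also show that there is room for only one such asset. Nothing beyond a finite variance and a continuous distribution function is assumed.

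Characterisation results for conditional variances have so far gone in other directions. Jaworski and Pitera (2020) recover a law, up to a shift, from its conditional variances on *all* quantile intervals, while we use one split. Bieniek, Jelito and Pitera (2026) also use added normal noise as a probe, but they keep the vector normal and vary the dispersion measure. The closest analogue of our result is Linnik's theory of identically distributed linear forms. There, zeros of an entire function produce non-normal solutions, which Marcinkiewicz's theorem excludes when all moments are finite; see Kagan, Linnik and Rao (1973, Chapter 2).

For convergence to similarity solutions of Stefan problems see Bouguezzi et al. (2023) and Hilhorst, Roscani and Rybka (2024). Discrete melting rates in another geometry were found by Hadžić and Raphaël (2019). Our semigroup and invariant manifold arguments are standard (Henry, 1981), and the use of complex time to solve the heat equation sideways is classical (Hill, 1967). To the best of our knowledge, neither the link between the Rule and melting nor the exceptional laws have been noted before.

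The paper is organised as follows. Section 2 recalls the Rule, Section 3 states the results, and Section 4 applies them to the test. The proofs are in Section 5, and Section 6 lists what remains open. The numerical estimates are collected in Appendix A.

## 2. The 20-60-20 Rule under normal noise

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The split is defined by the unique $z>0$ such that

$$zq=p\,\phi(z),\qquad q:=\Phi(-z),\quad p:=1-2q. \tag{2.1}$$

Numerically, $z=0.84846\ldots$ and $q=0.19808\ldots$; see Jaworski and Pitera (2016).

All random variables are centred and have a finite variance and a continuous distribution function. For a benchmark $Y$, let $L$, $M$, $R$ be the events that $Y$ lies below, between, or above its quantiles of order $q$ and $1-q$. We write $\mu_A$ and $\sigma_A^2$ for the conditional mean and variance of $Y$ on $A\in\{L,M,R\}$. A vector $V$ *obeys the Rule* if

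$$\operatorname{Cov}(V\mid L)=\operatorname{Cov}(V\mid M)=\operatorname{Cov}(V\mid R)$$

for every benchmark $Y=\langle\alpha,V\rangle$ with $\alpha\ne0$.

Normal vectors obey the Rule. No converse holds without further structure, because a perturbation of a normal density near the origin that preserves the moments of order at most two goes unnoticed. We therefore consider independent margins.

**Definition 2.1.** Let $Z$ be standard normal and independent of $X$. We call $X$ *persistent* if $(X,Z)$ obeys the Rule.

We set $v:=\operatorname{Var}X$ and $Y_t:=X+\sqrt t\,Z$ for $t>0$. Let $F(x,t)$ and $f(x,t)$ be the distribution function and density of $Y_t$, and let $a(t)<b(t)$ be its quantiles of order $q$ and $1-q$. The function $F$ is real analytic and solves $F_t=\frac12F_{xx}$. A dot denotes a derivative in $t$.

## 3. Persistent distributions

**Theorem 3.1.** *The following are equivalent.*

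*(a) $X$ is persistent.*

*(b) $X$ is symmetric, and $\sigma_L^2=\sigma_M^2=\sigma_R^2$ for $Y_t$, for every $t>0$.*

*(c) $X$ is symmetric, and*

$$\dot b(t)=\frac{p}{2q}\,f(b(t),t),\qquad t>0. \tag{3.1}$$

*In this case $b=p\mu_R$ for every $t>0$.*

Condition (c) is the one-phase Stefan problem. The temperature $1-q-F$ solves the heat equation for $0<x<b(t)$, equals $p/2$ at $x=0$, and vanishes at the front, whose speed is proportional to the heat flux. For normal $X$ we have $b=z\sqrt{t+v}$, and (3.1) reduces to (2.1). In financial terms, $b=p\mu_R$ says that Value-at-Risk is a fixed fraction of Expected Shortfall at every noise level.

Let $\mathcal S=\{s_1<s_2<\dots\}$ be the set of $s$ for which the problem

$$G''+yG'+(s-2)G=0,\qquad G(0)=G(z)=0, \tag{3.2}$$

has a non-zero solution, and let $G_k$ be a real solution for $s=s_k$. Substituting $G=y\phi(y)\,{}_1F_1(2-\frac s2;\frac32;\frac{y^2}2)$ shows that

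$$\mathcal S=\left\{s:\ {}_1F_1\!\left(2-\tfrac s2;\tfrac32;\tfrac{z^2}2\right)=0\right\}.$$

In Appendix A we show that

$$\frac{\pi^2k^2}{z^2}+\frac52<s_k<\frac{\pi^2k^2}{z^2}+\frac52+\frac{z^2}4. \tag{3.3}$$

Approximately, $s_1=16.26$, $s_2=57.40$ and $s_3=125.95$.

Let $\mathcal S^*$ be $\mathcal S$ with the even integers removed. **At most one point is removed.** Indeed, $2m+4\in\mathcal S$ means that $z^2/2$ is a root of the Laguerre polynomial $L_m^{(1/2)}$. These polynomials are irreducible over $\mathbb Q$ (Schur, 1931), so no two of them share a root. By (3.3), $s_1$ and $s_2$ belong to $\mathcal S^*$.

The next theorem is the main result of the paper.

**Theorem 3.2.**

*(i) If $X$ is persistent and has an infinite moment, then $\mathbb P(X>x)\sim Cx^{-s}$ as $x\to\infty$, for some $C>0$ and $s\in\mathcal S^*$.*

*(ii) For every $s\in\mathcal S^*$ there is a persistent $X$ whose density is positive, real analytic and asymptotic to $C|x|^{-s-1}$, with $C>0$.*

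*(iii) If $X$ is persistent and not normal, then for some $s\in\mathcal S$ and $c\neq0$,*

$$e^{v\xi^2/2}\,\mathbb Ee^{i\xi X}=1+c|\xi|^s+o(|\xi|^s),\qquad \xi\to0. \tag{3.4}$$

*The moments of integer order below $s$ are finite and equal to those of $\mathcal N(0,v)$. If $s\in\mathcal S^*$, then $s$ is the tail index of $X$.*

In particular, the first sixteen moments of a persistent variable exist and are normal. The last theorem completes the answer to the question in the introduction.

**Theorem 3.3.** *Let $V$ have $d\ge2$ independent margins, at least one of them normal. Then $V$ obeys the Rule if and only if all its margins are normal except at most one, and that one is persistent.*

Combining Theorems 3.2 and 3.3, in every dimension $d\ge2$ there are fat-tailed vectors with independent margins that obey the Rule exactly, in all directions.

## 4. Power of the test under added noise

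Consider the statistic of Jelito and Pitera (2021),

$$N=\frac{\sqrt n}{\rho}\cdot\frac{\hat\sigma_L^2+\hat\sigma_R^2-2\hat\sigma_M^2}{\hat\sigma^2},$$

where $\rho$ is their normalising constant and the exact level $q$ is used.

**Corollary 4.1.** *Let $X$ be symmetric, and compute $N$ from an i.i.d. sample of $Y_t$.*

*(a) If $X$ is not persistent, then $|N|\to\infty$ almost surely for all $t$ outside a set with no accumulation point in $(0,\infty)$. This applies whenever one of the first sixteen moments is infinite or non-normal, or the tail is regularly varying with index outside $\mathcal S^*$.*

*(b) If $X$ is persistent and not normal, then for no $t>0$ is the $N$ test or the Jarque–Bera test consistent against $Y_t$.*

*Proof.* The empirical quantile function converges almost surely in $L^2(0,1)$, so $N/\sqrt n$ converges to a positive multiple of $\sigma_R^2-\sigma_M^2$. By (5.2) below, this difference is real analytic in $t$. Theorems 3.1 and 3.2 now give (a).

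For (b), the central limit argument in Jelito and Pitera (2021, Section 5) needs only a positive continuous density, a finite fourth moment and $\sigma_L^2=\sigma_M^2=\sigma_R^2$. Hence $N$ has a centred normal limit. The Jarque–Bera statistic has its null limit, which depends only on the first eight moments. ∎

## 5. Mathematical framework and proofs

### 5.1. Conditional moments along the heat flow

We identify $A\in\{L,M,R\}$ with the corresponding interval of values of $Y_t$, and write $p_A$ for its probability. Let $[g]_A$ be the value of $g$ at the right endpoint minus its value at the left one, where infinite endpoints contribute zero. Let $\dot x$ be the velocity of an endpoint, and set

$$C_A:=\frac{[(x-\mu_A)f]_A}{p_A},\qquad D_A:=-\frac{2[(\dot x-\dot\mu_A)f]_A}{p_A}.$$

**Lemma 5.1.** *We have*

$$\dot\mu_A=-\frac{[f]_A}{2p_A},\qquad \frac{d}{dt}\sigma_A^2=1-C_A,$$

$$\operatorname{Cov}(Y_t,Z\mid A)=\sqrt t\,(1-C_A),\qquad \operatorname{Var}(Z\mid A)=1+tD_A.$$

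*Proof.* Since $\mathbb EX^2<\infty$, the functions $f$, $f_x$, $f_{xx}$, multiplied by $1+x^2$, are integrable and vanish at infinity. As $F$ is constant along each endpoint, $\dot x=-f_x/(2f)$. For a quadratic polynomial $g$, two integrations by parts therefore give

$$\frac d{dt}\int_Agf\,dx=-\frac12[g'f]_A+\frac12\int_Ag''f\,dx.$$

The first two formulas follow from $g=x$ and $g=(x-\mu)^2$, with $\mu$ frozen at $\mu_A(t)$.

Next, $\mathbb E[Z\mid Y_t=x]=-\sqrt t\,f_x/f$ and $\mathbb E[Z^2\mid Y_t=x]=1+tf_{xx}/f$. Integrating over $A$ gives the third formula and

$$\operatorname{Var}(Z\mid A)=1+t\left(\frac{[f_x]_A}{p_A}-\frac{[f]_A^2}{p_A^2}\right).$$

It remains to substitute $f_x=-2\dot xf$ and $[f]_A/p_A=-2\dot\mu_A$. ∎

We also need to perturb the normal law. Let $\mathcal X$ be the Banach space of continuous real functions on $(0,\infty)$ with finite norm $\|\psi\|:=\sup_{\xi>0}e^{\xi^2/4}\xi^{-2}|\psi(\xi)|$. For $\psi\in\mathcal X$, put

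$$U_\psi(x):=-\frac1\pi\int_0^\infty\psi(\xi)\,\xi^{-2}\cos(x\xi)\,d\xi .$$

**Lemma 5.2.** *There are smooth functions $J$ and $J_1$ near $0\in\mathcal X$, vanishing at $0$, with the following property. If a symmetric variable of unit variance has characteristic function $e^{-\xi^2/2}+\psi(|\xi|)$ with $\psi$ small, then $b-p\mu_R=J(\psi)$ and $\sigma_R^2-\sigma_M^2=J_1(\psi)$. Moreover, with $U=U_\psi$, $W=U_{\tilde\psi}$ and all functions evaluated at $z$,*

$$DJ(0)[\psi]=-\frac{U'+zU}{\phi},\qquad D^2J(0)[\psi,\tilde\psi]=\frac{2zU'W'+U''W'+U'W''}{\phi^2}.$$

*Proof.* Set $u(x):=\mathbb E(Z-x)_++U_\psi(x)$. For a variable $Y$ as in the statement, $u(x)=\mathbb E(Y-x)_+$, since both sides have the same second derivative and vanish at $+\infty$.

The map $(\psi,x)\mapsto u(x)$ is smooth. By the implicit function theorem, $u'(b)=-q$ defines a smooth function $b(\psi)$ with $b(0)=z$. The relations

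$$\mu_R=b+\frac{u(b)}q,\qquad \sigma_M^2=\frac2p\int_0^bx^2u''\,dx,\qquad 1=p\sigma_M^2+2q(\sigma_R^2+\mu_R^2)$$

then define $J$ and $J_1$. Both vanish at $0$ by (2.1) and the Rule. Implicit differentiation at $\psi=0$ gives

$$Db=-\frac{U'}\phi,\quad D^2b=\frac{zU'W'+U''W'+U'W''}{\phi^2},\quad D\mu_R=\frac Uq,\quad D^2\mu_R=-\frac{U'W'}{q\phi}.$$

The stated formulas follow from $p/q=z/\phi(z)$. ∎

For symmetric $X$, let $\chi(\xi):=e^{v\xi^2/2}\,\mathbb E\cos(\xi X)$ and $\varepsilon:=(t+v)^{-1/2}$. Then $\varepsilon Y_t$ has unit variance and characteristic function $e^{-\xi^2/2}\chi(\varepsilon\xi)$.

Put $h_s(\xi):=\xi^se^{-\xi^2/2}$. Suppose that $\eta$ is continuous, $|\eta(\xi)|\le Ce^{C\xi^2}$, and $\eta(\xi)=c\xi^s+o(\xi^s)$ as $\xi\downarrow 0$, where $s\ge2$ and $c\in\mathbb R$. Then $\eta(\xi)/\xi^s-c$ tends to zero at the origin and is $O(e^{C\xi^2})$, so

$$e^{-\xi^2/2}\eta(\varepsilon\xi)=\varepsilon^s\big(c\,h_s+o(1)\big)\quad\text{in }\mathcal X,\qquad\varepsilon\downarrow0. \tag{5.1}$$

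*Proof of Theorem 3.1.* By Lemma 5.1, the three matrices agree for the benchmark $Y_t$ if and only if $\sigma_A^2$, $C_A$ and $D_A$ do not depend on $A$.

(a)⇒(b). Only symmetry needs proof. Put $d_L:=a-\mu_L>0$ and $d_R:=\mu_R-b>0$. The equalities $C_L=C_R$ and $D_L=D_R$ read

$$f(a)\,d_L=f(b)\,d_R,\qquad f(a)\,\dot d_L=f(b)\,\dot d_R .$$

Hence $d_L/d_R$ is constant. The constant is $1$, because $Y_t/\sqrt t\to Z$ in $L^2$ as $t\to\infty$. It follows that $f(a)=f(b)$, and so $\dot\mu_L=-\dot\mu_R$. Thus $a+b=\mu_L+\mu_R$ is a constant, say $2x_0$.

The function $H(x,t):=F(x_0+x,t)+F(x_0-x,t)-1$ solves the heat equation, and $H=H_x=0$ on the curve $x=b(t)-x_0$. If $\partial_x^jH$ and $\partial_x^{j+1}H$ vanish on this curve, then differentiating $\partial_x^jH$ along it shows that $\partial_x^{j+2}H$ vanishes too. By analyticity, $H\equiv0$. So $X$ is symmetric, and $x_0=0$.

For the remaining implications, let $X$ be symmetric, so that $L$ and $R$ give the same values. Put $K:=b-p\mu_R$. Since $1/q+2/p=1/(pq)$, Lemma 5.1 gives

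$$\frac d{dt}(\sigma_R^2-\sigma_M^2)=C_M-C_R=\frac{f(b)K}{pq},\qquad D_R-D_M=\frac{2f(b)\dot K}{pq},\qquad \dot K=\dot b-\frac{p f(b)}{2q}. \tag{5.2}$$

(b)⇒(a) and (c). By (5.2), $K\equiv0$. This gives (c), and also the Rule for every benchmark in which both coefficients are non-zero. For the benchmark $Z$, the Rule follows from independence. For the benchmark $X$, it follows from independence and the limit $t\to0$ in (b), as the quantile functions converge in $L^2(0,1)$.

(c)⇒(b). By (5.2), $K$ is constant. We have $\chi(\xi)-1=o(\xi^2)$, so (5.1) shows that $\psi_\varepsilon:=e^{-\xi^2/2}(\chi(\varepsilon\xi)-1)$ is $o(\varepsilon^2)$ in $\mathcal X$. Therefore $K=\varepsilon^{-1}J(\psi_\varepsilon)\to0$, and $K\equiv0$. By (5.2) again, $\sigma_R^2-\sigma_M^2$ is constant. It equals $\varepsilon^{-2}J_1(\psi_\varepsilon)$, which also tends to zero. ∎

### 5.2. The melting problem on a fixed interval

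The proof of Theorem 3.2 rests on three more lemmas. Put $\ell:=b/z$, define a new time $\zeta$ by $d\zeta=dt/\ell^2$, and write

$$F(\ell y,t)=\Phi(y)+w(y,\zeta),\qquad 0\le y\le z,\qquad \omega:=\frac{w_y(z,\zeta)}{\phi(z)}.$$

By the chain rule and (2.1), the Stefan problem is equivalent to

$$w_\zeta=\mathcal Aw+Q(w),\qquad w(0,\zeta)=w(z,\zeta)=0, \tag{5.3}$$

$$(\log\ell^2)_\zeta=1+\omega,\qquad t_\zeta=\ell^2, \tag{5.4}$$

where

$$\mathcal Aw:=\frac12(w''+yw')+\frac{w'(z)}{2\phi(z)}\,y\phi(y),\qquad Q(w):=\frac{w'(z)}{2\phi(z)}\,yw'.$$

Function spaces below are taken over $[0,z]$. The map $Q:C^1\to L^2$ is bounded and quadratic. We regard $\mathcal A$ as an operator in $L^2$ with domain $\mathcal D:=H^2\cap H_0^1$. Put $\nu_k:=s_k/2$. By (3.3), $\nu_1>8$ and $\nu_{k+1}-\nu_k>20$.

**Lemma 5.3.** *The operator $\mathcal A$ is similar to a self-adjoint operator. Its spectrum consists of the simple eigenvalues $-\nu_k$, with eigenfunctions*

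$$e_k:=G_k''+G_k'(z)\,\frac{y\phi(y)}{\phi(z)}.$$

*Let $\Pi_k$ be the spectral projection onto $e_1,\dots,e_k$, with $\Pi_0=0$. For $\mu<\nu_{k+1}$ and $|\arg\zeta|\le\pi/4$,*

$$\big\|e^{\zeta\mathcal A}(I-\Pi_k)\big\|_{L^2\to C^1}\le C|\zeta|^{-3/4}e^{-\mu\operatorname{Re}\zeta}. \tag{5.5}$$

*Proof.* The operator $\mathcal BG:=\frac12(G''+yG')-G$ with domain $\mathcal D$ is self-adjoint for the weight $1/\phi$, and its eigenpairs are $(-\nu_k,G_k)$. Define

$$\mathcal TG:=G''+G'(z)\,y\phi(y)/\phi(z).$$

Then $\mathcal T:\mathcal D\to L^2$ is an isomorphism. Indeed, since $\int_0^zyG''\,dy=zG'(z)$, the equation $\mathcal TG=w$ implies

$$G'(z)\left(z+\int_0^z\frac{y^2\phi(y)}{\phi(z)}\,dy\right)=\int_0^zyw\,dy.$$

This determines $G'(z)$ and then $G$. Conversely, the function so obtained solves $\mathcal TG=w$.

At both endpoints we have $\mathcal TG=G''+yG'=2\mathcal BG$. Hence $\mathcal T$ maps the domain of $\mathcal B^2$ onto $\mathcal D$. On that domain $G''(z)=-zG'(z)$, and both $\mathcal A\mathcal TG$ and $\mathcal T\mathcal BG$ equal

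$$\tfrac12(G''''+yG''')+\tfrac12\big(G'''(z)-(1+z^2)G'(z)\big)\frac{y\phi(y)}{\phi(z)}.$$

So $\mathcal A=\mathcal T\mathcal B\mathcal T^{-1}$. The bound (5.5) follows from the spectral theorem and the inequality $\|w\|_{C^1}\le C\|w\|_{L^2}^{1/4}\|w\|_{H^2}^{3/4}$. ∎

We use the following consequence. Suppose that $w_\zeta=\mathcal Aw+g$ for large real $\zeta$, where $\|g\|_{L^2}=O(e^{-\mu\zeta})$ and $\mu\notin\{\nu_j\}$. Then

$$w=\sum_{\nu_j<\mu}c_je^{-\nu_j\zeta}e_j+O(e^{-\mu\zeta})\quad\text{in }C^1. \tag{5.6}$$

To see this, solve the finitely many scalar equations with $\nu_j<\mu$, and apply Duhamel's formula and (5.5) to the remaining part.

By a *polynomial* $P$ we mean a finite sum $\sum_{j\ge2}e^{-j\zeta}w_j$ with integer $j$ and $w_j\in\mathcal D$. Remainders are measured in $C^1$.

**Lemma 5.4.** *Let $w$ be a classical solution of (5.3) that tends to $0$ in $C^1$.*

*(1) Either $w=O(e^{-\mu\zeta})$ for every $\mu$, or $w=ce^{-\nu_k\zeta}e_k+O(e^{-(\nu_k+1)\zeta})$ for some $k$ and $c\ne0$.*

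*(2) Either for every $\mu$ there is a polynomial $P$ with $w=P+O(e^{-\mu\zeta})$, or*

$$w=P+ce^{-\nu_k\zeta}e_k+O(e^{-(\nu_k+\delta)\zeta}) \tag{5.7}$$

*for some polynomial $P$, some non-integer $\nu_k$, $c\neq0$ and $\delta\in(0,1]$.*

*Proof.* Choose $\zeta_0$ so that $\|w\|_{C^1}\le\epsilon$ for $\zeta\ge\zeta_0$. Duhamel's formula and (5.5), with $k=0$ and $\mu=2$, give

$$e^\zeta\|w(\zeta)\|_{C^1}\le C(\zeta_0)+C\epsilon\sup_{\zeta_0\le\zeta'\le\zeta}e^{\zeta'}\|w(\zeta')\|_{C^1}.$$

For small $\epsilon$, this yields $w=O(e^{-\zeta})$.

If $w=O(e^{-\mu\zeta})$, then $Q(w)=O(e^{-2\mu\zeta})$. So (5.6) can be applied repeatedly, nearly doubling the exponent each time. Either no non-zero coefficient ever appears, or there is a first one, $c_k$. In the latter case, one more application with exponent $\nu_k+1$ proves (1).

Part (2) follows from (1) unless the leading exponent $\nu_k=n$ is an integer. In that case $n$ is the only integer among the $\nu_j$, by Schur's theorem. Suppose that $w=P+O(e^{-\mu\zeta})$, where $\mu\ge n$ and all exponents in $P$ are at least $n$. This holds for $P=0$ and $\mu=n$. Then

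$$Q(w)=\sum_{j\ge2n}e^{-j\zeta}g_j+O(e^{-(\mu+n)\zeta}),$$

where the sum is finite and equals $Q(P)$. Put $P_1:=-\sum_je^{-j\zeta}(\mathcal A+j)^{-1}g_j$. Apply (5.6) to $w-P_1$, with an exponent $\mu'\in(\mu+1,\mu+n)$ outside $\{\nu_j\}$. If a non-integer mode appears, the first one gives (5.7). Otherwise the hypothesis holds with $\mu'$ in place of $\mu$, and we repeat. ∎

The density at the origin is $f(0,t)=g$, where

$$g:=\frac{\phi(0)+w_y(0,\zeta)}{\ell}.$$

The next lemma expresses $g$ in the original time. By (5.4), if $w$ decays exponentially, we may shift $\zeta$ so that $\ell^2e^{-\zeta}\to1$.

**Lemma 5.5.** *Suppose that $w$ has the form (5.7), now with any $\nu=\nu_k$, and let $\ell$, $t$ solve (5.4) with $\ell^2e^{-\zeta}\to1$. Then there is a constant $t_0$ such that, with $\tau:=t-t_0$,*

$$\sqrt{2\pi\tau}\,g=1+\tilde P(1/\tau)+\gamma\tau^{-\nu}+O(\tau^{-\nu-\delta}),\qquad \gamma=-c\,(s_k-1)\frac{G_k'(0)}{\phi(0)}.$$

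*Here $\tilde P$ is an ordinary polynomial without constant or linear term, and $\tilde P=0$ if $P=0$. If instead $w=P+O(e^{-\mu\zeta})$ with $\mu>2$, the same holds with $\gamma=0$ and remainder $O(\tau^{-\mu})$.*

Note that $G_k'(0)\neq0$, so $\gamma$ is a non-zero multiple of $c$.

*Proof.* Let $\omega_k:=e_k'(z)/\phi(z)$, and first take $P=0$. Integrating (5.4) gives, up to $O(e^{-(\nu+\delta)\zeta})$,

$$\ell^2e^{-\zeta}=1-\frac{c\,\omega_k}{\nu}e^{-\nu\zeta},\qquad \tau e^{-\zeta}=1+\frac{c\,\omega_k}{\nu(\nu-1)}e^{-\nu\zeta}.$$

The expansion therefore holds with

$$\gamma=c\left(\frac{e_k'(0)}{\phi(0)}+\frac{\omega_k}{2(\nu-1)}\right).$$

From (3.2) we get $\omega_k=2(1-\nu)G_k'(z)/\phi(z)$ and $G_k'''(0)=-(s_k-1)G_k'(0)$. Also, $e_k'(0)=G_k'''(0)+G_k'(z)\phi(0)/\phi(z)$. Together these give the stated value of $\gamma$.

A non-zero $P$ adds only integer powers $e^{-j\zeta}$, $j\ge2$, to these expansions. Their products with $e^{-\nu\zeta}$ fall into the remainder. Inverting the relation between $\tau$ and $e^\zeta$ turns them into integer powers of $1/\tau$, with the same remainder. The last assertion follows from the same computation with $c=0$. ∎

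### 5.3. Necessity of the tail indices

We use two standard facts about the Laplace transform $\Lambda(\lambda)$ of a non-negative variable $W$, as $\lambda\downarrow0$.

- If $\Lambda$ equals a polynomial up to $o(\lambda^n)$, then $\mathbb EW^n<\infty$, and the coefficients up to order $n$ are $(-1)^j\mathbb EW^j/j!$.
- If $\Lambda$ equals a polynomial plus $\gamma\lambda^\nu+o(\lambda^\nu)$, with $\gamma\neq0$ and $\nu>0$ not an integer, then $\mathbb P(W>x)\sim Cx^{-\nu}$ with $C>0$. This is the Bingham–Doney theorem; see Bingham, Goldie and Teugels (1987, Theorem 8.1.6).

*Proof of Theorem 3.2 (i) and (iii).* Let $X$ be persistent. As $t\to\infty$, we have $\sqrt t\,f(\sqrt t\,y,t)=\mathbb E\phi(y-X/\sqrt t)\to\phi(y)$ uniformly, and $\ell^2/t\to1$. Hence $\zeta\to\infty$ and $w\to0$ in $C^1$, so Lemmas 5.4 and 5.5 apply. With $\lambda=1/t$,

$$\Lambda(\lambda):=\mathbb Ee^{-\lambda X^2/2}=\sqrt{2\pi t}\,f(0,t)=(1-t_0\lambda)^{-1/2}\sqrt{2\pi\tau}\,g .$$

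Comparing linear terms gives $t_0=-v$. So the first factor is $\Lambda_0(\lambda):=(1+v\lambda)^{-1/2}$, the corresponding transform for $\mathcal N(0,v)$.

Consider Lemma 5.4(2). In the first alternative, $\Lambda$ has polynomial expansions of every order, and all moments are finite. In the second, the Bingham–Doney theorem and symmetry give $\mathbb P(X>x)\sim Cx^{-s_k}$ with $s_k\in\mathcal S^*$. This proves (i).

Now consider Lemma 5.4(1). In the first alternative, $X$ has the moments of $\mathcal N(0,v)$ and is therefore normal. In the second, $\Lambda-\Lambda_0\sim\gamma\lambda^\nu$ with $\gamma\ne0$ and $s=2\nu\in\mathcal S$. Hence the moments of integer order below $s$ are normal.

If $\nu$ is an integer, the moment of order $s$ is finite and non-normal, which gives (3.4). Otherwise $\mathbb P(|X|>x)\sim Cx^{-s}$. Let $r(y)$ be $\cos y$ minus its Taylor polynomial of degree $2n$, where $n=\lfloor\nu\rfloor$. Then $|r'(y)|\le C\min(y^{2n-1},y^{2n+1})$, and $r'$ has constant sign on $(0,\infty)$. By dominated convergence, as $\xi\downarrow0$,

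$$\mathbb Er(\xi X)=\int_0^\infty r'(y)\,\mathbb P(|X|>y/\xi)\,dy\sim C\xi^s\int_0^\infty r'(y)\,y^{-s}\,dy,$$

and the last integral is non-zero. Since $\mathbb E\cos(\xi X)-e^{-v\xi^2/2}=\mathbb Er(\xi X)+O(\xi^{2n+2})$, we obtain (3.4). ∎

### 5.4. Construction of the fat-tailed solutions

A solution of the Stefan problem prescribes $F$ only between the two quantiles. We have to extend it to the whole line and show that the extension is a distribution function.

*Proof of Theorem 3.2 (ii).* Fix $s=s_k\in\mathcal S^*$, and put $\nu:=\nu_k$ and $\Pi:=\Pi_k$.

**Step 1: a solution in complex time.** Let $\Sigma:=\{|\arg\zeta|<\pi/4\}$. For a holomorphic $h:\Sigma\to L^2$ with $\|h\|=O(e^{-(\nu+1)\operatorname{Re}\zeta})$, define

$$(\mathcal Kh)(\zeta):=\int_0^\zeta e^{(\zeta-\zeta')\mathcal A}(I-\Pi)h(\zeta')\,d\zeta'-\int_0^\infty e^{-x\mathcal A}\,\Pi h(\zeta+x)\,dx,$$

where the first integral runs along the segment. We have $\nu<\nu+1<\nu_{k+1}$. So by (5.5), $\mathcal Kh$ is holomorphic with values in $C^1$, and $\mathcal K$ is bounded for the supremum norms with weight $e^{(\nu+1)\operatorname{Re}\zeta}$.

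Since $2\nu>\nu+1$, for small real $c\ne0$ the map

$$\tilde w\mapsto\mathcal KQ\big(ce^{-\nu\zeta}e_k+\tilde w\big)$$

is a contraction on the ball of radius $|c|$. Its fixed point gives a holomorphic function

$$w=ce^{-\nu\zeta}e_k+O(e^{-(\nu+1)\operatorname{Re}\zeta}),\qquad\zeta\in\Sigma,$$

which is real for real $\zeta$.

Each coordinate of $w$ in the basis $(e_j)$ satisfies the corresponding scalar equation. As $w_\zeta-Q(w)$ is continuous in $(y,\zeta)$, it follows that $w(\cdot,\zeta)\in\mathcal D\cap C^2$ and that $w$ is a classical solution of (5.3).

Define $\ell$ and $\tau$ by integrating (5.4), with $\ell^2e^{-\zeta}\to1$ and $\tau-e^\zeta\to0$. The computation in Lemma 5.5 holds uniformly on the half-strip $|\operatorname{Im}\zeta|<4$, $\operatorname{Re}\zeta>4$. There $\log\tau=\zeta+O(e^{-\nu\operatorname{Re}\zeta})$. By Rouché's theorem, for large $T$, $\zeta$ is a holomorphic function of $\tau$ near

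$$\Omega:=\{|\tau|\ge T,\ |\arg\tau|\le3\pi/4\}.$$

Hence $g$ is holomorphic near $\Omega$, and

$$g(\tau)=(2\pi\tau)^{-1/2}(1+\gamma\tau^{-\nu})+r(\tau),\qquad r(\tau)=O(|\tau|^{-\nu-3/2}).$$

The sign of $\gamma\neq0$ is at our disposal.

**Step 2: extension to the line.** Orient $\partial\Omega$ upwards and set

$$\hat r(\lambda):=\frac1{2\pi i}\int_{\partial\Omega}e^{\lambda\tau}r(\tau)\,d\tau .$$

This function is holomorphic for $|\arg\lambda|<\pi/4$ and real for $\lambda>0$. Moving the circular part of the contour to radius $\max(T,1/|\lambda|)$ gives

$$|\hat r(\lambda)|\le C|\lambda|^{\nu+1/2}e^{T|\lambda|},\qquad|\arg\lambda|\le\pi/8 .$$

By Fubini's theorem and Cauchy's formula, $r(\tau)=\int_0^\infty e^{-\lambda\tau}\hat r(\lambda)\,d\lambda$ for $\tau>T$. With $\gamma_1:=\gamma/\mathbb E|Z|^s$, define

$$\chi(\xi):=1+\gamma_1\xi^s+\pi\xi\,\hat r(\xi^2/2),\qquad \tilde f(x,\tau):=\frac1\pi\int_0^\infty e^{-\tau\xi^2/2}\chi(\xi)\cos(x\xi)\,d\xi .$$

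For $\tau>T$, the function $\tilde f$ solves the heat equation and is even and entire in $x$. Moreover, $\tilde f(0,\tau)=g(\tau)$.

Compare $\int_0^x\tilde f$ with $\Phi(x/\ell)-\frac12+w(x/\ell,\zeta)$, extended to $|x|\le z\ell$ as an odd function. The extension is $C^2$ in $x$, since (5.3) gives $w_{yy}(0,\zeta)=0$. Both functions solve the heat equation, so both are analytic in $x$ for $|x|<z\ell$. At $x=0$ both vanish and have slope $g(\tau)$. By the heat equation, all their $x$-derivatives agree there, and so the functions coincide. With $b:=z\ell$, it follows from (5.4) that

$$\int_0^{b}\tilde f(x,\tau)\,dx=\frac p2,\qquad \frac{db}{d\tau}=\frac p{2q}\,\tilde f(b,\tau). \tag{5.8}$$

**Step 3: positivity.** The last term of $\chi$ is $O(|\xi|^{s+2}e^{T|\xi|^2/2})$ for $|\arg\xi|\le\pi/16$. Write the cosine integral as the real part of an exponential integral, and rotate the contour to $\arg\xi=\pi/16$. Uniformly for $\tau\ge4T$ and $y\in\mathbb R$, we get

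$$\sqrt\tau\,\tilde f(\sqrt\tau\,y,\tau)=\phi(y)+\gamma_1\tau^{-\nu}k_s(y)+O\big(\tau^{-\nu-1}(1+|y|)^{-s-3}\big),$$

where $k_s(y):=\frac1\pi\int_0^\infty\xi^se^{-\xi^2/2}\cos(y\xi)\,d\xi$. The same rotation shows that

$$k_s(y)\sim-\frac{\Gamma(s+1)\sin(\pi s/2)}{\pi}\,|y|^{-s-1},\qquad|y|\to\infty .$$

The constant is non-zero because $s$ is not an even integer. Choose the sign of $c$ so that $\gamma_1k_s(y)\ge c_0|y|^{-s-1}$ for $|y|\ge y_0$, with $c_0>0$.

For large $\tau$, this term dominates the remainder on $|y|\ge y_0$, while $\phi$ dominates everything else on $|y|\le y_0$. So for some $T_1$, the function $\tilde f(\cdot,T_1)$ is positive and asymptotic to $C|x|^{-s-1}$. Its Fourier transform is $e^{-T_1\xi^2/2}\chi(|\xi|)$, so it integrates to one.

Let $X$ have this density. Then $Y_t$ has density $\tilde f(\cdot,T_1+t)$. By (5.8), its upper quantile is $z\ell$ and satisfies (3.1). Theorem 3.1 shows that $X$ is persistent. ∎

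### 5.5. Two non-normal coordinates

*Proof of Theorem 3.3.* For sufficiency, rescale so that $V=(X,Z_1,\dots,Z_{d-1})$ with standard normal $Z_i$. After a rotation of the $Z_i$, any given benchmark involves only $X$ and $Z_1$. The other coordinates are independent of this pair, so the Rule for $V$ follows from the Rule for $(X,Z_1)$.

For necessity, note that the Rule passes to surjective linear images. Fix a normal margin. Then every other margin is persistent, and so is the sum of any two of them. It suffices to show that if $X_1$ and $X_2$ are independent, persistent and non-normal, then $X_1+X_2$ is not persistent.

Suppose that it is. By (3.4),

$$\chi_1=1+c_1\xi^s+o(\xi^s),\qquad\chi_2=1+c_2\xi^{s'}+o(\xi^{s'}),$$

where $s,s'\in\mathcal S$ and $c_1c_2\ne0$. The function $\chi$ of the sum is $\chi_1\chi_2$. Put

$$\psi_i:=e^{-\xi^2/2}(\chi_i(\varepsilon\xi)-1),\qquad\psi_{12}:=e^{-\xi^2/2}(\chi_1(\varepsilon\xi)-1)(\chi_2(\varepsilon\xi)-1).$$

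For small $\varepsilon$, Theorem 3.1 shows that $J$ vanishes at $\psi_1$, at $\psi_2$ and at $\psi_1+\psi_2+\psi_{12}$. Taylor's formula and (5.1) give

$$\begin{aligned}0&=J(\psi_1+\psi_2+\psi_{12})-J(\psi_1)-J(\psi_2)+J(0)\\&=c_1c_2\,\varepsilon^{s+s'}\big(DJ(0)[h_{s+s'}]+D^2J(0)[h_s,h_{s'}]+o(1)\big).\end{aligned} \tag{5.9}$$

For $r>3$, define

$$g_r(x):=-\frac1\pi\int_0^\infty\xi^{r-3}e^{-\xi^2/2}\sin(x\xi)\,d\xi .$$

Then $g_r'=U_{h_r}$ and $g_r(0)=0$. Integration by parts gives $g_r''+xg_r'+(r-2)g_r=0$. By Lemma 5.2,

$$DJ(0)[h_r]=\frac{(r-2)\,g_r(z)}{\phi(z)}.$$

For $s\in\mathcal S$ we have $g_s(z)=0$. Hence $U=g_s'$ satisfies $U'=-zU$ and $U''=(z^2+1-s)U$ at $z$, and Lemma 5.2 gives

$$D^2J(0)[h_s,h_{s'}]=\frac{(s+s'-2)\,z\,g_s'(z)\,g_{s'}'(z)}{\phi(z)^2}.$$

Therefore (5.9) forces

$$\phi(z)\,g_{s+s'}(z)+z\,g_s'(z)\,g_{s'}'(z)=0.$$

This contradicts Lemma A.1. ∎

## 6. Concluding remarks

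We have shown that the 20-60-20 Rule, imposed in all directions on a normal vector with one adjoined independent coordinate, is a melting problem whose decay rates appear as Pareto tail indices. The exceptional laws are close to normal, since they share its first sixteen moments. In this sense the results support the Rule as a diagnostic: under added noise it detects every symmetric departure from normality outside a narrow class.

Two questions are not settled here.

- We do not know whether $\mathcal S^*=\mathcal S$, that is, whether $z$ avoids the zeros of all odd Hermite polynomials. If it does, as we expect, then by Theorem 3.2(iii) every persistent variable with all moments finite is normal. None of the theorems above assumes this.
- Theorem 3.3 needs one normal margin. We do not know whether a vector with independent margins, none of them normal, can obey the Rule.

## Appendix A. Estimates for the spectrum

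Put $\kappa:=\pi^2/z^2$. From $z=0.84846\ldots$ we get

$$13.7<\kappa<13.71,\qquad \frac{z^2}4<0.18,\qquad \frac{z^3}{12}<0.051,\qquad ze^{z^2/4}<1.02 .$$

The substitution $G=e^{-y^2/4}u$ turns the equation in (3.2) into

$$-u''+\frac{y^2}4u=\left(s-\frac52\right)u. \tag{A.1}$$

The potential lies between $0$ and $z^2/4$, so the min-max principle gives (3.3). The decimal values of $s_k$ quoted in the paper come from the first-order perturbation formula $s_k\approx\kappa k^2+\frac52+\frac{z^2}{12}-\frac{z^2}{8\pi^2k^2}$. They are not used in the proofs.

**Lemma A.1.** *For all $s,s'\in\mathcal S$, we have $\phi(z)\,|g_{s+s'}(z)|>z\,|g_s'(z)\,g_{s'}'(z)|$.*

*Proof.* Let $m_r:=\mathbb E|Z|^r$. Let $u_r$ solve (A.1) with $r$ in place of $s$, and with $u_r(0)=0$ and $u_r'(0)=1$. Since $g_r'(0)=-\phi(0)m_{r-2}$, we have

$$g_r(y)=-\phi(0)\,m_{r-2}\,e^{-y^2/4}u_r(y).$$

The energy $(u_r')^2+(r-\frac52-\frac{y^2}4)u_r^2$ is non-increasing on $[0,z]$ and starts at $1$. Thus, for $r\ge s_1$,

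$$|u_r'|\le1,\qquad|u_r|\le\left(r-\tfrac52-0.18\right)^{-1/2}.$$

Put $B:=\phi(0)^2e^{-3z^2/4}m_{s-2}m_{s'-2}$. As $u_s(z)=u_{s'}(z)=0$, the first bound gives

$$z\,|g_s'(z)\,g_{s'}'(z)|\le ze^{z^2/4}B<1.02\,B. \tag{A.2}$$

Next we show that $s+s'$ stays away from $\mathcal S$. Put $\lambda:=s+s'-\frac52>29$ and $x:=\sqrt{\lambda/\kappa}>\sqrt2$. If $s=s_k$ and $s'=s_j$, then (3.3) gives

$$0.18<x^2-k^2-j^2<0.21 .$$

So the integer $l$ nearest to $x$ satisfies

$$|x-l|=\frac{|x^2-l^2|}{x+l}\ge\frac{0.18}{2.4\,x}.$$

Consequently,

$$|\sin(z\sqrt\lambda)|=|\sin\pi x|\ge2|x-l|\ge\frac{0.15}{x}>\frac{0.555}{\sqrt\lambda}.$$

For $u=u_{s+s'}$, variation of constants gives

$$\sqrt\lambda\,u(z)=\sin(z\sqrt\lambda)+\int_0^z\sin\big(\sqrt\lambda\,(z-y)\big)\frac{y^2}4\,u(y)\,dy .$$

The integral is at most $0.051/\sqrt{\lambda-0.18}<0.052/\sqrt\lambda$ in absolute value. Hence $|u(z)|>1/(2\lambda)$.

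Finally, $r\mapsto\log m_r$ is convex. So $m_{r+r'}/(m_rm_{r'})$ is non-decreasing in each variable, and it is at least $m_4/m_2^2=3$ for $r,r'\ge2$. Therefore

$$m_{s+s'-2}=(s+s'-3)\,m_{s+s'-4}\ge3\left(\lambda-\tfrac12\right)m_{s-2}\,m_{s'-2}.$$

Combining the last two bounds,

$$\phi(z)\,|g_{s+s'}(z)|>\frac{3(\lambda-\frac12)}{2\lambda}\,B>1.4\,B .$$

Together with (A.2), this proves the lemma. ∎
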